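\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usetikzlibrary{automata,positioning,arrows}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\fT}{\mathfrak{T}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Capacity of Finite State Channels with Feedback:
An Elementary Proof of Non-Computability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The feedback capacity of unifilar finite state channels (FSCs), as a
function of computable channel parameters and the initial state, was shown
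by Grigorescu, Boche, Schaefer, and Poor not to be Banach-Mazur computable
whenever the input, output, and state alphabets each have at least two
elements. In this paper, a short proof of this theorem is given that uses
no information measure and no coding theorem and treats all these
alphabets at once. It is based on a channel that is silent until it wakes
up, with probability $\lambda$ per use, and is noiseless afterwards. Its
capacity is zero for $\lambda=0$ and as large as the alphabets permit for
$\lambda>0$. For the same alphabets and a fixed initial state, it is
further shown that neither continuous lower bounds nor continuous upper
bounds can converge to the capacity for all channels.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A finite state channel (FSC) keeps a bounded record of its past, and this
record determines how the next input symbol is disturbed
\cite{gallager}. For a channel without memory, the capacity can be
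evaluated to any precision by the algorithm of \cite{arimoto,blahut}. For
general FSCs with feedback, the bounds derived in \cite{pwg} are limits
of multi-letter expressions. It is natural to ask whether some algorithm
evaluates the capacity nevertheless.

For FSCs without feedback, a negative answer was obtained in
\cite{elkouss} for rational channels with $10$ input symbols and $62$
states. In \cite{bsp}, where the channel parameters are computable real
numbers, the capacity was shown not to be Banach-Mazur computable as soon
as the input, output, and state alphabets satisfy
$|\sX|,|\sY|,|\sS|\geq2$. In \cite[Theorem~3]{gbsp}, Grigorescu, Boche,
Schaefer, and Poor established the same conclusion for unifilar FSCs with
feedback. This is the theorem that we reprove.

The proof in \cite{gbsp}, which follows the plan of \cite{bsp}, is the
only earlier one that we know of. It studies the difference between the
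capacities for two initial states. For one channel, this difference is
evaluated by means of Massey's bound on directed information
\cite{massey} and the capacity of the Z-channel. For nearby channels it
vanishes, because the feedback capacity of a strongly connected unifilar
FSC does not depend on the initial state. The halting problem is then
encoded in the perturbation, and two further constructions pass from
binary to larger alphabets.

In this paper, we use one initial state and a family of channels whose
capacity can be read off from the definition. The channel outputs zeros
until it wakes up, which happens with probability $\lambda$ per use, and
from then on it copies its input. If $\lambda=0$, nothing can be sent. If
$\lambda>0$, the sender waits and then transmits without coding.
Computing the capacity would therefore decide whether $\lambda=0$. None
of the information theoretic results above is needed, and neither is an
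extension to larger alphabets. The only result that we quote is the
undecidability of the halting problem.

The ingredients have precedents. Encoding a halting time $t$ by the
number $2^{-t}$ is a classical device. We take it from \cite{gbsp}, where
it is attributed to \cite{pourel}. The principle that a jump obstructs
Banach-Mazur computability goes back to \cite{mazur}. Channels that
switch between a useless and a noiseless mode appear in \cite{elkouss},
and waiting for an absorbing noiseless state is outlined in
\cite[Appendix~A]{agarwal}. The channel closest to ours is the
delayed-activation channel of \cite[Section~IV]{majumdar}. It wakes up
when a deterministic counter expires, so its state set grows with the
delay. A random delay, announced at the output, keeps the channel
unifilar and needs only two states. The second family that we use, in
Section~\ref{sec:ac} only, is a unifilar version of the channels that die
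of \cite{vmg}, whose capacity was shown there to be zero.

Section~\ref{sec:fsc} fixes the channel model, Section~\ref{sec:problem}
states the questions, and Section~\ref{sec:framework} recalls the notions
of computability. The main theorem is proved in
Section~\ref{sec:analysis}. Sections~\ref{sec:ac} and \ref{sec:finite}
apply the same idea to capacity bounds and to finite-letter formulas, and
Section~\ref{sec:conclusion} concludes.

\subsection*{Notation}
We write $\N=\{0,1,\dots\}$ and $y^i=(y_1,\dots,y_i)$, and logarithms are
to base $2$. An alphabet with $a$ elements is identified with
$\{0,\dots,a-1\}$. Throughout, $q=\min\{|\sX|,|\sY|\}$.

\section{Finite State Channels with Feedback}
\label{sec:fsc}

Fix finite alphabets $\sX$, $\sY$, and $\sS$. Let $\sW$ be the set of
conditional distributions $W(y|x,s)$ on $\sY$ given $\sX\times\sS$, with
the Euclidean topology, and let $\sF$ be the finite set of maps
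$f\colon\sS\times\sX\times\sY\to\sS$.

\begin{defn}
A \emph{unifilar FSC} is a triple $\{W,f,s_0\}$ with $W\in\sW$,
$f\in\sF$, and initial state $s_0\in\sS$. At time $i\geq1$, given the
input $x_i$ and the entire past, the output $y_i$ is drawn from
$W(\cdot|x_i,s_{i-1})$ and the state becomes $s_i=f(s_{i-1},x_i,y_i)$.
\end{defn}

\begin{defn}
\label{def:capacity}
An \emph{$(N,M)$ feedback code} consists of encoders
$x_i=x_i(m,y^{i-1})$, $1\leq i\leq N$, and a decoder $\hat m(y^N)$, where
the message $m$ is uniform on a set of size $M$. Its error probability is
$P_e=\Pr(\hat m\neq m)$. A rate $R\geq0$ is \emph{achievable} for
$\{W,f,s_0\}$ if there are $(N,M_N)$ feedback codes with $P_e\to0$ and
$\liminf_{N\to\infty}\frac1N\log M_N\geq R$. The \emph{feedback capacity}
$C_{FB}(\{W,f,s_0\})$ is the supremum of these rates.
\end{defn}

The code may depend on $s_0$. Other conventions, including the directed
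information expression used in \cite{gbsp}, are covered in
Remark~\ref{rem:conventions}.

\section{Problem Formulation}
\label{sec:problem}

For fixed alphabets, we revisit the three questions raised in
\cite{gbsp}. The first is our main concern.

{\bf Question 1:} \emph{Can a single algorithm evaluate $C_{FB}$ for
every computable unifilar FSC?}

Achievability results bound the capacity from below, and converses bound
it from above. In \cite{gbsp} the two sides are considered jointly. Here
we ask about each side alone.

{\bf Question 2:} \emph{For a fixed initial state, is $C_{FB}$ a
pointwise limit of continuous lower bounds, or of continuous upper
bounds?}

The last question is suggested by Shannon's formula for memoryless
channels.

{\bf Question 3:} \emph{Is $C_{FB}$ obtained by maximizing a continuous
function over a fixed compact set of finite dimension?}

\section{Computability Framework}
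\label{sec:framework}

We use the standard notions of computable analysis \cite{pourelrichards}.

\begin{defn}
A sequence $\{c_n\}_{n\in\N}$ of real numbers is \emph{computable} if
some Turing machine, on every input $(n,j)\in\N^2$, outputs a rational
number $r_{n,j}$ with $|c_n-r_{n,j}|<2^{-j}$. A real number is computable
if the corresponding constant sequence is.
\end{defn}

Let $\sW_c$ consist of those $W\in\sW$ whose entries are computable. A
sequence of unifilar FSCs is computable if each entry of $W$ forms a
computable sequence and the finite data $f$ and $s_0$ can be computed
from the index.

\begin{defn}
A function $\Phi\colon\sW_c\times\sF\times\sS\to\R$ is
\emph{Banach-Mazur computable} if its values along every computable
sequence of unifilar FSCs form a computable sequence. It is
\emph{Borel-Turing computable} if some Turing machine, given $f$, $s_0$,
and programs that approximate the entries of $W$ to any requested
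precision, returns such a program for $\Phi(\{W,f,s_0\})$.
\end{defn}

Composing machines shows that the second property implies the first.

We use the undecidability of the halting problem in the following form
\cite{turing,soare}: there is a Turing machine $\fT_\sA$ such that no
algorithm decides membership in
\[
 \sA=\{n\in\N:\fT_\sA\text{ halts on input }n\}.
\]

\section{Computability Analysis}
\label{sec:analysis}

We now answer Question~1 in the negative.

\begin{thm}[{\cite[Theorem~3]{gbsp}}]
\label{thm:main}
Let $|\sX|\geq2$, $|\sY|\geq2$, and $|\sS|\geq2$. Then
$C_{FB}\colon\sW_c\times\sF\times\sS\to\R$ is not Banach-Mazur
computable, and hence not Borel-Turing computable.
\end{thm}

\begin{figure}[t]
\centering
\begin{tikzpicture}[thick,every node/.style={scale=0.85}]
 \node[state,label=below:{asleep}] (a) {$0$};
 \node[state,label=below:{noiseless},right=2.4cm of a] (b) {$1$};
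 \path[->] (a) edge[loop left] node {$y=0$} (a)
           (a) edge node[above] {$y=1$}
                    node[below] {probability $\lambda$} (b)
           (b) edge[loop right] node {$y=x\bmod q$} (b);
\end{tikzpicture}
\caption{The channel $\{W_\lambda,f_*,0\}$. No other state is visited.}
\label{fig:wake}
\end{figure}

\begin{proof}
We define a family of channels, find its capacity, and encode $\sA$ in it.

\textbf{Step I: The channel.}
Let $f_*(s,x,y)=0$ if $s=y=0$, and $f_*(s,x,y)=1$ otherwise. For
$\lambda\in[0,1]$ and all $x\in\sX$, let
\begin{gather*}
 W_\lambda(0|x,0)=1-\lambda,\qquad W_\lambda(1|x,0)=\lambda,\\
 W_\lambda(x\bmod q\,|\,x,s)=1\quad\text{for }s\neq0,
\end{gather*}
with all other entries zero; see Fig.~\ref{fig:wake}.

\textbf{Step II: Its capacity.}
We claim that
\begin{equation}
\label{eq:step}
 C_{FB}(\{W_\lambda,f_*,0\})=
 \begin{cases}0,&\lambda=0,\\ \log q,&\lambda>0.\end{cases}
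\end{equation}
If at most $K$ output sequences can occur, the decoder has at most $K$
possible answers, so $1-P_e\leq K/M$. Thus $P_e\leq\frac12$ forces
$M\leq2K$. We can take $K=1$ for $\lambda=0$ and $K=q^N$ for $\lambda>0$,
which gives ``$\leq$'' in both cases.

For $\lambda>0$, send $k=\lceil\sqrt N\rceil$ zeros followed by the
message, written as a word in $\{0,\dots,q-1\}^{N-k}$. The decoder
returns the last $N-k$ outputs. It can err only if the state is still $0$
after $k$ uses, so $P_e\leq(1-\lambda)^k\to0$. The rate $(1-k/N)\log q$
tends to $\log q$, which proves \eqref{eq:step}.

\textbf{Step III: The reduction.}
Let $t(n)$ be the number of steps of $\fT_\sA$ on input $n$, with
$t(n)=\infty$ for $n\notin\sA$. Put $\lambda_n=2^{-t(n)}$, where
$2^{-\infty}=0$. Running $\fT_\sA$ for $j+1$ steps yields the rational
number $2^{-\min\{t(n),\,j+1\}}$, which differs from $\lambda_n$ by less
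than $2^{-j}$. Hence $\{\lambda_n\}_{n\in\N}$ is computable, and so is
the sequence of channels $\{W_{\lambda_n},f_*,0\}$. By \eqref{eq:step},
their capacities are
\begin{equation}
\label{eq:cn}
 c_n=\begin{cases}0,&n\notin\sA,\\ \log q\geq1,&n\in\sA.\end{cases}
\end{equation}
If $C_{FB}$ were Banach-Mazur computable, we could compute from $n$ a
rational number $r_n$ with $|c_n-r_n|<\frac12$. Then $n\in\sA$ if and
only if $r_n>\frac12$. This decides membership in $\sA$, a contradiction.
\end{proof}

The main proof is now complete, and nothing below is needed for it.
Because the jump in \eqref{eq:step} is as large as possible, it also
determines how well the capacity can be approximated. Non-approximability
was shown without feedback in \cite{bsp} and, to our recollection, with
feedback in the journal version of \cite{gbsp}.

\begin{cor}
\label{cor:approx}
Let $|\sX|,|\sY|,|\sS|\geq2$. Every Banach-Mazur computable
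$\Phi\colon\sW_c\times\sF\times\sS\to\R$ satisfies
$\sup|\Phi-C_{FB}|\geq\frac12\log q$. The constant function
$\Phi=\frac12\log q$ attains this bound.
\end{cor}

\begin{proof}
Suppose that the supremum is $\delta<\frac12\log q$. Fix a rational
number $\theta$ and $j\in\N$ with
\[
 \delta+2^{-j}\leq\theta\leq\log q-\delta-2^{-j}.
\]
From $n$, compute a rational number at distance less than $2^{-j}$ from
$\Phi(\{W_{\lambda_n},f_*,0\})$. By \eqref{eq:cn}, it exceeds $\theta$
exactly when $n\in\sA$, a contradiction.

For the last claim, it suffices to show that $C_{FB}\leq\log q$ for every
unifilar FSC. Put $P(y^N|x^N)=\prod_{i=1}^NW(y_i|x_i,s_{i-1})$, with the
states generated by $f$ from $s_0$. Each $y^N$ is decoded to one message,
so every feedback code satisfies
\[
 1-P_e\leq\frac1M\sum_{y^N}\max_{x^N}P(y^N|x^N).
\]
The sum is at most $|\sY|^N$, as each term is at most $1$. Replacing the
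maximum by a sum over $x^N$ shows that it is also at most $|\sX|^N$.
Hence $1-P_e\leq q^N/M$.
\end{proof}

\begin{rem}
\label{rem:conventions}
Step~III uses only \eqref{eq:step}, which also holds under the other
usual conventions. The code of Step~II ignores the feedback, and its
error bound is valid for every message and every initial state. So
\eqref{eq:step} remains true without feedback, for the maximal error
probability, and for codes that must work from all initial states.

It also remains true if the capacity is taken to be the limit of
$\frac1N\max I(X^N\to Y^N|s_0)$. Here the maximum is over causal input
distributions $p(x^N\|y^{N-1})$, and
\[
 I(X^N\to Y^N|s_0)=\sum_{i=1}^NI(X^i;Y_i|Y^{i-1},s_0)
\]
is the directed information \cite{massey}. Indeed, for
$\{W_\lambda,f_*,0\}$ every term is at most $\log q$, and it vanishes if
$\lambda=0$. For $\lambda>0$, draw each input uniformly from
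$\{0,\dots,q-1\}$, independently of the past. Given any value of
$Y^{i-1}$ other than the all-zero word, $Y_i=X_i$ is uniform. The $i$-th
term is therefore at least $(1-(1-\lambda)^{i-1})\log q$, which tends to
$\log q$.
\end{rem}

\section{Computability Analysis of Achievability and Converse}
\label{sec:ac}

By \cite[Theorem~4]{gbsp}, computable sequences of computable continuous
lower and upper bounds cannot both converge to the feedback capacity. We
show that each side fails separately, and that continuity alone is the
obstacle. This answers Question~2 in the negative.

\begin{thm}
\label{thm:bounds}
Let $|\sX|,|\sY|,|\sS|\geq2$ and fix $s_0\in\sS$. There are pairs
$(W_0,f_*)$ and $(V_0,h_*)$ in $\sW_c\times\sF$ such that the following
holds for all $F,G\colon\sW_c\times\sF\to\R$ that are continuous in $W$.
\begin{enumerate}
\item If $G(W,f)\geq C_{FB}(\{W,f,s_0\})$ for all $(W,f)$, then
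\[
 G(W_0,f_*)\geq C_{FB}(\{W_0,f_*,s_0\})+\log q.
\]
\item If $F(W,f)\leq C_{FB}(\{W,f,s_0\})$ for all $(W,f)$, then
\[
 F(V_0,h_*)\leq C_{FB}(\{V_0,h_*,s_0\})-\log q.
\]
\end{enumerate}
In particular, no sequence of continuous upper bounds and no sequence of
continuous lower bounds converges pointwise to the capacity.
\end{thm}

\begin{proof}
After renaming the states, we may assume that $s_0=0$. By continuity and
\eqref{eq:step},
\[
 G(W_0,f_*)=\lim_{j\to\infty}G(W_{1/j},f_*)\geq\log q,
\]
while $C_{FB}(\{W_0,f_*,0\})=0$. This is the first statement.

For the second, we use a channel that falls silent after its first error.
Let $h_*(s,x,y)=0$ if $s=0$ and $y=x\bmod q$, and $h_*(s,x,y)=1$
otherwise. Let
\begin{align*}
 V_\lambda(x\bmod q\,|\,x,0)&=1-\lambda,\\
 V_\lambda((x+1)\bmod q\,|\,x,0)&=\lambda,\\
 V_\lambda(0|x,s)&=1\quad\text{for }s\neq0.
\end{align*}
The channel $\{V_0,h_*,0\}$ always outputs $x\bmod q$, so its capacity is
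$\log q$.

For $\lambda>0$, fix $k$ with $(1-\lambda)^k\leq\frac14$, and take any
feedback code of length $N\geq k$. Whatever the input, each use leaves
state $0$ with probability $\lambda$. Hence, with probability at least
$\frac34$, all outputs after time $k$ are zero. At most $q^k$ such output
sequences can occur, so
\[
 1-P_e\leq\tfrac14+q^k/M.
\]
Thus $P_e\leq\frac12$ forces $M\leq4q^k$, independently of $N$, and
$C_{FB}(\{V_\lambda,h_*,0\})=0$. It follows that
$F(V_0,h_*)=\lim_{j\to\infty}F(V_{1/j},h_*)\leq0$.
\end{proof}

\section{Feedback Capacity as a Finite-Letter Optimization Problem}
\label{sec:finite}

Equation \eqref{eq:step} also recovers \cite[Theorems~5 and 6]{gbsp}, and
with them the negative answer to Question~3. The passage from a
discontinuity to the absence of a finite-letter formula is taken from
\cite{bsp,gbsp}.

\begin{thm}
\label{thm:finite}
Let $|\sX|,|\sY|,|\sS|\geq2$. Then $C_{FB}$ is discontinuous in $W$.
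Moreover, there is no nonempty compact set $\sU\subset\R^d$, $d\in\N$,
with a continuous function $F\colon\sU\times\sW\times\sF\times\sS\to\R$
such that
\begin{equation}
\label{eq:max}
 C_{FB}(\{W,f,s_0\})=\max_{u\in\sU}F(u,W,f,s_0)
\end{equation}
for all unifilar FSCs.
\end{thm}

\begin{proof}
We have $W_\lambda\to W_0$ as $\lambda\to0$, so \eqref{eq:step} exhibits
a discontinuity. On the other hand,
$g(u,\lambda)=F(u,W_\lambda,f_*,0)$ is uniformly continuous on the
compact set $\sU\times[0,1]$. If \eqref{eq:max} held, every $\lambda>0$
would satisfy
\begin{align*}
 \log q&=\max_{u}g(u,\lambda)-\max_{u}g(u,0)\\
       &\leq\max_{u}|g(u,\lambda)-g(u,0)|.
\end{align*}
The right side tends to $0$ with $\lambda$, a contradiction.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For all alphabets with at least two elements, the feedback capacity of
unifilar FSCs is a step function along an explicit line segment of
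channels. Counting output sequences and transmitting without coding
suffice to see this, and the non-computability theorem of \cite{gbsp}
follows directly. The same step rules out tight continuous converses and
formulas of the form \eqref{eq:max}. A step in the opposite direction
rules out tight continuous achievability bounds.

As in \cite{gbsp}, the theorem concerns channels whose entries are given
by approximation programs, and the argument passes through a channel that
never forgets its initial state. It makes no claim about algorithms that
receive the entries as exact fractions, or that only have to work for
strongly connected or indecomposable channels.

\end{document}
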